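\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Stochastic Gradient Piecewise Deterministic Samplers with Vanishing Error at a Fixed Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise deterministic Markov processes (PDMPs) can sample from a posterior while looking at one data point at a time, but simulating them exactly requires bounds on their event rates. The stochastic gradient sampler of Fearnhead, Grazzi, Nemeth and Roberts needs no bounds. Started at $z$, it uses $n=T/\epsilon$ single-datum gradients to approximate the state at time $T$ to within $C(z,T)\epsilon$ in total variation. We propose a sampler with the same budget, which also needs no bounds. Its error is of order $\epsilon^p$, uniformly in $T\ge1$, whenever an envelope of the rates has slightly more than $p>1$ moments. This error is measured on the whole trajectory, and we do not assume smooth rates, bounded velocities or any rate of mixing. If the PDMP is also ergodic then, at every fixed and sufficiently small $\epsilon$, the error tends to zero as $T$ grows. For the Zig-Zag sampler on a class that includes smooth, strongly log-concave posteriors, it decays as $\exp(-cn/\log^4n)$ from every starting point. Lower bounds show that, in the worst case, no algorithm improves on the order $p$ or on a decay of $\exp(-Cn)$.
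\end{abstract}

{\bf Keywords}: Bouncy Particle Sampler; Lower bounds; Occupation times; Poisson thinning; Sub-sampling; Zig-Zag Sampler

\section{Introduction}

For large datasets, Markov chain Monte Carlo is often replaced by algorithms that estimate the gradient of the log-posterior from a subsample. The best known is stochastic gradient Langevin dynamics \citep{welling}. Such algorithms have a step size that fixes both their cost per unit time and their bias. Running for longer reduces the Monte Carlo error, but the bias remains until the step size is reduced.

Samplers based on piecewise deterministic Markov processes (PDMPs), such as the Bouncy Particle Sampler \citep{bps} and the Zig-Zag sampler \citep{zz}, can subsample without any bias. The price is that the user must bound the event rate of every data point. Numerical alternatives to such bounds \citep{pagani,corbella,andral} are designed mainly for exact gradients.

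\citet{fgnr} avoid bounds through an Euler approximation which uses one data point in each time step of length $\epsilon$. Their main theoretical result, Proposition 3.1, assumes bounded velocities and rates that are continuously differentiable along the flow. It states that, for small $\epsilon$, the exact and approximate transition kernels satisfy
\begin{equation}\label{eq:old}
\|\cP_T(z,\cdot)-\overline{\cP}_T(z,\cdot)\|_{TV}\le C(z,T)\,\epsilon .
\end{equation}
This builds on \citet{bbd}, who also give higher-order schemes when accurate approximations to the rates are available, and uniform-in-time weak error bounds for first-order schemes under geometric ergodicity. \citet{bdm} obtain weak order two by splitting. \citet{fgnr} observe that the noise in the gradient prevents a direct use of these higher-order ideas, and they leave higher-order stochastic gradient schemes as an open problem.

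In this paper we show that the same $T/\epsilon$ evaluations can give far more than \eqref{eq:old}. Our sampler attains any order permitted by the moments of the rates, with a constant that is free of $T$. Moreover, at a fixed small $\epsilon$, the probability that it departs from the exact PDMP anywhere on $[0,T]$ tends to \emph{zero} as $T\to\infty$. The idea is that the rates can be large only in regions where the process spends a small fraction of its time. The sampler does not know the rates, but it does know how long it has spent in each region. It therefore proposes events quickly in regions that it has rarely occupied, and this is cheap for the same reason.

The closest algorithm to ours is the stochastic bouncy particle sampler of \citet{pakman}. It also applies thinning with a proposal rate that may fail to be a bound, and we use the same acceptance rule. Their proposal rate is fitted by regression to mini-batch gradients, and its violations leave a bias. Related adaptive bounds appear in \citet{goan} and \citet{riccius}, while \citet{cclz} cap the rate at a constant. Outside PDMPs, \citet{ccdr} draw a $\delta$-accurate sample with $\mathrm{polylog}(1/\delta)$ light-tailed stochastic gradients, under smoothness and either log-concavity or a functional inequality. Their step size shrinks with $\delta$ and with the number of iterations. As far as we know, both the use of occupation times to set the proposal rate and the resulting guarantees are new.

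Section~\ref{sec:pdmp} recalls PDMPs with subsampling. Section~\ref{sec:main} presents the sampler and the main theorem. Section~\ref{sec:zz} gives an explicit rate for the Zig-Zag sampler, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{PDMP samplers}\label{sec:pdmp}

The target is a density $\pi(x)\propto\exp(-U(x))$ on $\RR^d$, with $U=\sum_{j=1}^NU_j$. Each factor supplies a gradient estimate $G_j$, and $N^{-1}\sum_jG_j=\nabla U$. The usual choice uses control variates centred at an estimate $\hat x$ of the mode,
\begin{equation}\label{eq:cv}
G_j(x)=N\{\nabla U_j(x)-\nabla U_j(\hat x)\}+\nabla U(\hat x).
\end{equation}
An \emph{evaluation} is the computation of $G_j(x)$ for one $j$ and one $x$. We write $a_+=\max(a,0)$ and $\mu(f)=\int f\,\dd\mu$. Total variation distance is the largest difference between the probabilities of an event.

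\subsection{PDMP samplers with subsampling}

A PDMP with subsampling, or S-PDMP, has state $z=(x,v)\in E=\RR^d\times\cV$, where $\cV\subset\RR^d$. Between events it follows the flow $\phi_s(z)=(x+sv,v)$. Factor $j$ triggers events at rate $\lambda^j(z)/N$, and at such an event the velocity is redrawn from a kernel $Q^j(\cdot\,;z)$. If there are several types of event, $\lambda^j$ is the sum of their rates and $Q^j$ is the corresponding mixture.

For the Zig-Zag sampler, $\cV=\{-1,1\}^d$ and $\lambda^j(z)=\sum_i(v_iG_{j,i}(x))_+$. The kernel flips $v_i$ with probability proportional to the $i$th term. For the Bouncy Particle Sampler, $\lambda^j(z)=(v\cdot G_j(x))_++\lambda_{\mathrm{ref}}$. The first term reflects $v$ in the hyperplane orthogonal to $G_j(x)$, and the second redraws $v$ from a standard Gaussian or uniformly from a sphere. Both processes have a stationary distribution with $x$-marginal $\pi$ \citep{zz,bps}.

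We denote the S-PDMP by $Z_t$, its position by $X_t$ and its transition kernel by $\cP_t$. Our standing assumptions are that the rates are measurable and bounded on bounded sets, and that almost surely there are finitely many events in finite time. These hold for both samplers above when the $G_j$ are locally bounded. In particular we allow the kinks created by the positive part, which the assumptions behind \eqref{eq:old} exclude.

\subsection{Simulating S-PDMPs}

Exact simulation uses thinning \citep{lewis}. Events are proposed at a rate $M_t$, and a proposal is accepted with probability $\lambda^J(z)/M_t$, where $J$ is a uniformly chosen factor. This is valid if $M_t\ge\max_j\lambda^j(Z_{t-})$.

The Euler scheme of \citet{fgnr} instead freezes the rate of one random factor for a time $\epsilon$. For that scheme the order in \eqref{eq:old} is sharp. To see this, start a one-dimensional Zig-Zag sampler from $(x,1)$, and suppose that along the line ahead half of the factors have rate $0$ and half have rate $2$. The probability that $X_T=x+T$ is $e^{-T}$. Under the Euler scheme it is $e^{-T}(\cosh\epsilon)^{T/\epsilon}$, and the difference is asymptotic to $Te^{-T}\epsilon/2$. A higher order therefore needs a different algorithm.

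One could thin with a constant $M$ and truncate the acceptance probability at one. This is accurate over short horizons, but is biased in the long run. For $N=1$ and $U(x)=x^2/2$ it gives the Zig-Zag process with rate $\min\{M,(vx)_+\}$, whose stationary distribution has exponential tails.

\section{Stochastic gradient PDMP samplers with an occupation clock}\label{sec:main}

Fix a horizon $T$ and a step size $\epsilon$ such that $n=T/\epsilon$ is an integer. As in the Euler scheme, $n$ is the number of evaluations allowed, although we will not space them evenly.

We first divide the state space into shells. Fix any length scale $r>0$. Let $\rho(z)=\|x-\hat x\|/r$ if $\cV$ is bounded, and $\rho(z)=\max(\|x-\hat x\|/r,\|v\|)$ otherwise. Set
\[
A_0=\{\rho<1\},\qquad A_k=\{2^{k-1}\le\rho<2^k\}\quad(k\ge1),
\]
and give $A_k$ the weight $w_k=1/\{(k+1)(k+2)\}$, so that $\sum_{k\ge0}w_k=1$. For a path $(z_t)$, let $\ell_k(t)=\int_0^t\one\{z_s\in A_k\}\dd s$ be the time spent in $A_k$. Define $\Gamma(0)=0$ and
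\[
\Gamma(u)=\begin{cases}2/(2-\log u),&0<u\le1,\\ (1+u)/2,&u>1,\end{cases}
\]
and let $\gamma=\Gamma'$, with $\gamma(0)=\infty$. We propose events at rate
\begin{equation}\label{eq:clock}
M_t=\frac1{2\epsilon}\,\gamma\!\left(\frac{\ell_k(t)}{w_kT}\right)\quad\text{when }z_{t-}\in A_k .
\end{equation}
This rate equals $1/(4\epsilon)$ in a shell that has been occupied for long enough, and is larger in one that has not. Its integral, which we call the \emph{occupation clock}, is
\[
H_t=\int_0^tM_s\,\dd s=\frac n2\sum_kw_k\,\Gamma\!\left(\frac{\ell_k(t)}{w_kT}\right).
\]
Since $\Gamma$ is concave, $H_T\le n/2$ on every path. Spreading a budget over all scales, at a logarithmic cost, is a device familiar from universal restart strategies \citep{luby}.

\begin{algorithm}[hbt!]
\caption{Stochastic gradient PDMP sampler with an occupation clock}\label{alg}
\begin{algorithmic}
\REQUIRE Initial state $z=(x,v)$, horizon $T$, step size $\epsilon=T/n$.
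\STATE $t\gets0$, and $\ell_k\gets0$ for all $k$
\FOR{$i=1,\ldots,n$}
\STATE $\xi_i\sim\mathrm{Exp}(1)$
\STATE Follow the flow, updating $z$, $t$ and the $\ell_k$, until $H_t$ has risen by $\xi_i$. If $t$ reaches $T$ first, return the path.
\STATE Choose $J$ uniformly from $\{1,\ldots,N\}$ and evaluate $G_J(x)$
\STATE With probability $\min\{1,\lambda^J(z)/M_t\}$, draw $v\sim Q^J(\cdot\,;z)$
\ENDFOR
\STATE Follow the flow until time $T$ and return the path.
\end{algorithmic}
\end{algorithm}

The sampler is given in Algorithm~\ref{alg}. It never makes more than $n$ evaluations. Following the flow needs no data: the exit time from a shell solves a quadratic equation, and $\Gamma$ has an explicit inverse.

Let $\Delta_{T,\epsilon}(z)$ be the total variation distance between the laws of the \emph{paths} on $[0,T]$ of Algorithm~\ref{alg} and of the S-PDMP, both started at $z$. It is an upper bound for the distance between their laws at time $T$, which is the error measured in \eqref{eq:old}. To state our bounds we need the envelope
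\[
\Lambda_k=\sup_{z\in A_k}\max_j\lambda^j(z),
\]
which the algorithm does not use. For $z\in A_k$ put $\Lambda(z)=\Lambda_k$ and $W(z)=1/w_k$, and note that $W\le\{3+\log_2\max(\rho,1)\}^2$. Finally, let
\[
\psi(y)=\begin{cases}0,&y\le1,\\3y\log^2(ey),&y>1,\end{cases}
\qquad F_\epsilon(z)=W(z)\,\psi(4\epsilon\Lambda(z)).
\]
For $p>1$ the constant $c_p=\sup_{y>0}\psi(4y)/y^p$ is finite, and $F_\epsilon\le c_p\epsilon^pW\Lambda^p$.

\begin{theorem}\label{thm:main}
For all $z$, $T$ and $\epsilon$,
\begin{equation}\label{eq:master}
\Delta_{T,\epsilon}(z)\le{\Pr}_z\Big(\psi(4\epsilon\Lambda_k)\,\ell_k(T)>w_kT\text{ for some }k\Big)+e^{-T/(6\epsilon)},
\end{equation}
where the $\ell_k$ are the occupation times of the exact S-PDMP. This has the following consequences.
\begin{enumerate}
\item[(a)] If the velocities are bounded, there is $\epsilon_0(z,T)>0$ such that $\Delta_{T,\epsilon}(z)\le e^{-T/(6\epsilon)}$ for all $\epsilon\le\epsilon_0(z,T)$.
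\item[(b)] Let $p>1$ and $C_p(z)=c_p\sup_{T\ge1}T^{-1}\int_0^T\EE_z[(W\Lambda^p)(Z_t)]\,\dd t$. For all $z$, $\epsilon$ and $T\ge1$,
\[
\Delta_{T,\epsilon}(z)\le C_p(z)\,\epsilon^p+e^{-T/(6\epsilon)}.
\]
If $\mu$ is a stationary distribution with $\mu(W\Lambda^p)<\infty$, then $C_p(z)<\infty$ for $\mu$-almost every $z$, and for all $T$ and $\epsilon$,
\[
\mu(\Delta_{T,\epsilon})\le\mu(F_\epsilon)+e^{-T/(6\epsilon)}\le c_p\,\mu(W\Lambda^p)\,\epsilon^p+e^{-T/(6\epsilon)}.
\]
\item[(c)] Let $\mu$ be an ergodic stationary distribution. Fix $\epsilon$ with $\mu(F_\epsilon)<1$; it suffices that $c_p\,\mu(W\Lambda^p)\,\epsilon^p<1$ for some $p>1$. Then
\[
\lim_{T\to\infty}\Delta_{T,\epsilon}(z)=0
\]
for $\mu$-almost every $z$, and for every $z$ such that $\|\cP_t(z,\cdot)-\mu\|_{TV}\to0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Inequality \eqref{eq:master} can be read as a comparison with an oracle that knows the bounds $\Lambda_k$. The oracle would spend about $\Lambda_k\ell_k(T)$ evaluations in $A_k$. Unless it runs out of evaluations, Algorithm~\ref{alg} reproduces any exact path on which
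\[
12\log^2(4e\epsilon\Lambda_k)\,\Lambda_k\ell_k(T)\le w_kn
\]
for all shells with $\Lambda_k>1/(4\epsilon)$. So, up to logarithms, it is exact on every path that the oracle could afford. Over a long run the fractions $\ell_k(T)/T$ settle at $\mu(A_k)$, and unaffordable paths become rare. This is why the error vanishes, even though the largest rate encountered may grow without bound.

The moment condition is mild. Suppose that $\max_j\lambda^j\le C(1+\rho)^a$ and $\mu(\rho>s)\le C\exp(-cs^b)$, with $a,b,c>0$. For small $\epsilon$, the function $F_\epsilon$ is bounded by a fixed polynomial in $\rho$, and vanishes unless $\rho$ exceeds a multiple of $\epsilon^{-1/a}$. The Cauchy--Schwarz inequality then gives
\[
\mu(F_\epsilon)\le C'\exp(-c'\epsilon^{-b/a}).
\]
For linear and logistic regression with Gaussian priors and bounded velocities, $b/a=2$. For Poisson regression with a Gaussian prior the rates grow exponentially, but $\mu(W\Lambda^p)$ is still finite for every $p$. The algorithm is the same in all these cases.

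The envelope involves a maximum over the factors. A second bound, also proved in Appendix~\ref{app:main}, replaces this by an average, at the price of growth in $T$.

\begin{proposition}\label{prop:avg}
For all $z$, $T$ and $\epsilon$,
\[
\Delta_{T,\epsilon}(z)\le\EE_z\int_0^T\frac1N\sum_{j=1}^N\Big(\lambda^j(Z_t)-\frac1{4\epsilon}\Big)_+\dd t+e^{-T/(6\epsilon)}.
\]
For $p>1$, the integrand is at most $(4\epsilon)^{p-1}N^{-1}\sum_j\lambda^j(Z_t)^p$.
\end{proposition}

\subsection{Extension to an unbounded time horizon}

The sampler can be continued indefinitely. Run Algorithm~\ref{alg} on the successive blocks $[0,T]$, $[T,2T]$, $[2T,4T],\ldots$, keeping $\epsilon$ fixed. Each run starts from the final state of the previous one, resets the occupation times, and takes the length of its block as the horizon. By any time $t\ge T$, at most $2t/\epsilon$ evaluations have been made. Let $\Delta^\infty_{T,\epsilon}(z)$ be the total variation distance between the resulting path and the S-PDMP on the whole of $[0,\infty)$.

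\begin{proposition}\label{prop:inf}
For any stationary distribution $\mu$,
\[
\mu(\Delta^\infty_{T,\epsilon})\le2\mu(F_\epsilon)+3e^{-T/(6\epsilon)}.
\]
If $\mu$ is ergodic and $\mu(F_\epsilon)<1/2$, then $\Delta^\infty_{T,\epsilon}(z)\to0$ as $T\to\infty$, for the starting points described in Theorem~\ref{thm:main}(c).
\end{proposition}
The proof is in Appendix~\ref{app:inf}. Outside an event of probability $\Delta^\infty_{T,\epsilon}(z)$, the sampler can thus be coupled to agree with the exact process for ever, and then all of their ergodic averages coincide.

\section{Illustrative example: Zig-Zag sampler with control variates}\label{sec:zz}

For the Zig-Zag sampler we can give an explicit rate in Theorem~\ref{thm:main}(c), from every starting point, under conditions on the model alone. Suppose that each $G_j$ is $L$-Lipschitz, and that for some $m>0$ and $R\ge\max(r,L^{-1/2})$,
\begin{equation}\label{eq:zzass}
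\max_j\|G_j(\hat x)\|\le LR,\qquad\|\nabla U(x)\|\ge m(\|x-\hat x\|-R)\quad\text{for all }x.
\end{equation}
With the control variates \eqref{eq:cv}, condition \eqref{eq:zzass} holds if $U$ is $m$-strongly convex and $\|\nabla U(\hat x)\|\le mR$. It also allows multimodal targets, such as a Gaussian prior combined with a log-likelihood whose gradient is bounded. Put
\[
\kappa=\frac Lm,\quad R_1=2R+\frac{103\,\kappa^2d}{\sqrt L},\quad R_2=8\kappa R_1,\quad B=\Big(3+\log_2\frac{R_2}r\Big)^2 .
\]

\begin{theorem}\label{thm:zz}
Under these conditions, let $\epsilon\le1/(12B\sqrt d\,LR_2)$. For every $z=(x,v)$ and every $T$ with $n=T/\epsilon\ge\|x-\hat x\|/R_2$,
\[
\Delta_{T,\epsilon}(z)\le2e^{\{U(x)-\min U\}/2}\log_2(4n)\exp\left(-\frac{n}{13000\,B\kappa^2\sqrt d\,\log^4(2en)}\right)+e^{-n/6}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:zz}.

Once $\epsilon$ is below the threshold, the bound depends on $T$ and $\epsilon$ only through $n$. Doubling the length of the run therefore improves it exactly as much as halving the step size. The threshold also has the right scaling for large datasets. If $m$ and $L$ are of order $N$, and $r$ and $R$ are of order $N^{-1/2}$, then it is of order $N^{-1/2}$. This is the width of the posterior, so travelling that distance costs a number of evaluations that does not grow with $N$.

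\section{Lower bounds}\label{sec:lower}

We now ask whether another algorithm could do better. An \emph{$n$-sampler} is any randomised algorithm that is given $z$, $T$ and $N$, makes at most $n$ evaluations at adaptively chosen pairs $(j,x)$, and returns a path on $[0,T]$. Write $\Delta(z)$ for its total variation error, and $\epsilon=T/n$.

\begin{proposition}\label{prop:lower}
Consider the Zig-Zag sampler with $d=1$, $\hat x=0$ and $r=1$. Fix $p>1$. There are constants $c,C>0$, depending only on $p$, such that the following hold for every $n$-sampler. In each case the $G_j$ are smooth.
\begin{enumerate}
\item[(a)] If $T\ge8/\epsilon$, there is a Gaussian target satisfying the conditions of Section~\ref{sec:zz}, with $m=R=1$ and $L=3$, for which $\Delta((0,1))\ge e^{-9n}$.
\item[(b)] If $T=1$ and $n\ge C$, there is a target with $\mu(W\Lambda^p)\le C$ for which $\mu(\Delta)\ge c\,\epsilon^p/\{\log\log(1/\epsilon)\}^2$.
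\item[(c)] If $T\ge1\ge\epsilon$, there is a target with $\sup_zN^{-1}\sum_j\lambda^j(z)^p\le2$ for which $\sup_z\Delta(z)\ge c\min(1,T\epsilon^{p-1})$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:lower}. These are worst-case statements, in which $N$ grows with $n$.

Part (a) shows that the exponent in Theorem~\ref{thm:zz} has the best dependence on $n$, up to logarithms. Part (b) shows that the order in Theorem~\ref{thm:main}(b) is optimal. Part (c) matches the first term in Proposition~\ref{prop:avg}. It also shows that moments averaged over the factors cannot give a bound on paths that is uniform in both $T$ and $N$. Parts (b) and (c) hide a large gradient in a rarely sampled factor. For the problem of drawing one sample, the analogue of (c) is due to \citet[Proposition 4.1]{ccdr}.

\section{Discussion}\label{sec:disc}

We have shown that the first-order error of stochastic gradient PDMPs comes from how the evaluations are used, and is not forced by subsampling or by the absence of bounds. With the same number of evaluations, the whole exact trajectory can be reproduced with a probability that tends to one as the run gets longer.

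The user must still choose $\epsilon$, and the threshold below which the error vanishes depends on the target. Observing $\lambda^J(z)>M_t$ is a useful warning, as in \citet{pakman}, but never observing it does not certify exactness. Our results are theoretical: we have not optimised the constants or compared the samplers numerically.

Some questions remain. Theorem~\ref{thm:main} covers the Bouncy Particle Sampler, but we do not have an explicit rate for it from an arbitrary starting point. We also do not know whether the logarithms in Theorem~\ref{thm:zz} are necessary for an algorithm that is told nothing about how the rates grow.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:avg}}\label{app:main}

We begin with two deterministic properties of the clock.

\begin{lemma}\label{lem:clock}
Consider any path on $[0,T]$ that follows the flow between finitely many events.
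\begin{enumerate}
\item[(i)] We have $M_t\ge1/(4\epsilon)$ for all $t\in(0,T]$, and $H_T\le n/2$.
\item[(ii)] If $\psi(4\epsilon\Lambda_k)\ell_k(T)\le w_kT$ for all $k$, then $M_t\ge\Lambda(z_{t-})$ for all $t\in(0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma(u)=2/\{u(2-\log u)^2\}$ on $(0,1]$ and $\gamma=1/2$ on $[1,\infty)$. The derivative of $u(2-\log u)^2$ is $-(2-\log u)\log u$, which is non-negative on $(0,1]$. Hence $\gamma$ is non-increasing, $\gamma\ge1/2$, and $\Gamma$ is concave. By Jensen's inequality,
\[
\sum_kw_k\Gamma\Big(\frac{\ell_k(T)}{w_kT}\Big)\le\Gamma\Big(\sum_k\frac{\ell_k(T)}T\Big)=\Gamma(1)=1 .
\]
This proves (i).

For (ii), let $z_{t-}\in A_k$ and $y=4\epsilon\Lambda_k$. If $y\le1$, the claim follows from (i). Otherwise $\ell_k(t)/(w_kT)\le1/\psi(y)<1$, so
\[
4\epsilon M_t\ge2\gamma\big(1/\psi(y)\big)=\frac{\psi(y)}{\{1+\frac12\log\psi(y)\}^2}.
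\]
With $s=\log y>0$ we have $\psi(y)=3y(1+s)^2$ and
\[
1+\tfrac12\log\psi(y)=1+\tfrac12\log3+\tfrac s2+\log(1+s)\le\sqrt3\,(1+s).
\]
Therefore $4\epsilon M_t\ge y$.
\end{proof}

Next we couple the two processes by the standard Poisson embedding; see for example \citet{bm}. Choose measurable maps $q^j$ such that $q^j(z,u)$ has law $Q^j(\cdot\,;z)$ when $u$ is uniform on $(0,1)$. Let $\Xi$ be a Poisson process of points $(t,y,j,u)$ in $(0,\infty)^2\times\{1,\ldots,N\}\times(0,1)$. Its intensity is Lebesgue measure in $(t,y)$ times the uniform distribution in $(j,u)$. Almost surely its points have distinct times.

Construct $Z$ by following the flow, and setting the velocity to $q^j(Z_{t-},u)$ at each point with $y\le\lambda^j(Z_{t-})$. This is the S-PDMP. Let $M_t(Z)$ be the rate \eqref{eq:clock} computed along $Z$, which is a predictable process. Call a point \emph{missed} if $t\le T$ and
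\[
M_t(Z)<y\le\lambda^j(Z_{t-}).
\]

\begin{lemma}\label{lem:couple}
The output $\overline Z$ of Algorithm~\ref{alg} can be constructed from $\Xi$ so that, outside an event of probability at most $e^{-n/6}$, either $\overline Z=Z$ on $[0,T]$ or some point is missed.
\end{lemma}

\begin{proof}
Define a process $\widetilde Z$ on $[0,T]$ that \emph{reads} the points with $y\le M_t(\widetilde Z)$. At such a point it sets its velocity to $q^j(\widetilde Z_{t-},u)$ if also $y\le\lambda^j(\widetilde Z_{t-})$. This definition is recursive. After time zero or a read, the curve $t\mapsto M_t(\widetilde Z)$ is determined by the past until the next read, and it has a finite integral by Lemma~\ref{lem:clock}(i).

By the strong Markov property of $\Xi$, the next read comes when $H$ has risen by an independent standard exponential amount, unless time $T$ is reached first. Given the past and the time of this read, the variables $y/M_t$, $j$ and $u$ are independent and uniform. So $\widetilde Z$ has the law of Algorithm~\ref{alg} with no limit on the number of iterations. We obtain $\overline Z$ by ignoring all reads after the $n$th.

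By Lemma~\ref{lem:clock}(i), an $i$th evaluation can occur only if $\xi_1+\cdots+\xi_i\le n/2$. The number of reads is therefore stochastically dominated by a Poisson variable $\Pi$ with mean $n/2$. In particular it is finite, and
\[
\Pr(\overline Z\ne\widetilde Z)\le\Pr(\Pi>n)\le2^{-n}\,\EE[2^\Pi]=2^{-n}e^{n/2}\le e^{-n/6}.
\]

Suppose that $\widetilde Z\ne Z$ on $[0,T]$. Both have finitely many events, so they first differ at the time $t$ of a point of $\Xi$. They agree before $t$, so $\widetilde Z_{t-}=Z_{t-}$ and $M_t(\widetilde Z)=M_t(Z)$. If this point caused an event for $\widetilde Z$, it would cause the same event for $Z$. It therefore causes an event for $Z$ only, which means that it is missed.
\end{proof}

We use two classical results; see \citet[Chapters 1 and 3]{krengel}. The first is Hopf's maximal inequality. If a Markov kernel $P$ preserves a probability measure $\nu$, then for $f\ge0$ and $a>0$,
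\begin{equation}\label{eq:hopf}
\nu\Big(\sup_{i\ge1}\frac1i\sum_{l=0}^{i-1}P^lf>a\Big)\le\frac{\nu(f)}a .
\end{equation}
This includes the case where $P$ is composition with a measure-preserving map. The second is Birkhoff's theorem. If $\mu$ is an ergodic stationary distribution and $\mu(|f|)<\infty$, then $T^{-1}\int_0^Tf(Z_t)\dd t\to\mu(f)$ almost surely when $Z_0\sim\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:clock}(ii) to the path $Z$. It shows that no point is missed unless the event in \eqref{eq:master} occurs. Lemma~\ref{lem:couple} then gives \eqref{eq:master}. Since
\begin{equation}\label{eq:sum}
\sum_k\frac{\psi(4\epsilon\Lambda_k)\ell_k(T)}{w_kT}=\frac1T\int_0^TF_\epsilon(Z_t)\,\dd t,
\end{equation}
we also have
\begin{equation}\label{eq:avg}
\Delta_{T,\epsilon}(z)\le{\Pr}_z\Big(\frac1T\int_0^TF_\epsilon(Z_t)\,\dd t>1\Big)+e^{-n/6}.
\end{equation}

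(a) Only finitely many shells can be reached from $z$ by time $T$. Choose $\epsilon_0$ so that $4\epsilon_0\Lambda_k\le1$ for all of them. For $\epsilon\le\epsilon_0$ the event in \eqref{eq:master} cannot occur.

(b) Apply Markov's inequality in \eqref{eq:avg}, and use $F_\epsilon\le c_p\epsilon^pW\Lambda^p$. This gives the first bound and, by stationarity, the integrated bound. Now let $f(z)=\int_0^1\EE_z[(W\Lambda^p)(Z_t)]\dd t$, so that $\mu(f)=\mu(W\Lambda^p)<\infty$. Since $\lceil T\rceil\le2T$ for $T\ge1$,
\[
C_p(z)\le2c_p\sup_{i\ge1}\frac1i\sum_{l=0}^{i-1}\cP_1^{\,l}f(z).
\]
This is finite $\mu$-almost everywhere by \eqref{eq:hopf}.

(c) Let $h(z)$ be the probability, starting from $z$, that
\begin{equation}\label{eq:lln}
\frac1T\int_0^TF_\epsilon(Z_t)\,\dd t\longrightarrow\mu(F_\epsilon).
\end{equation}
By Birkhoff's theorem, $h=1$ $\mu$-almost everywhere. The function $F_\epsilon$ is bounded along any finite stretch of the path, so the event \eqref{eq:lln} is invariant under time shifts. Hence $h(z)=\cP_th(z)\ge1-\|\cP_t(z,\cdot)-\mu\|_{TV}$ for every $t$. Thus $h(z)=1$ for all the starting points in the statement. As $\mu(F_\epsilon)<1$, both terms in \eqref{eq:avg} tend to zero.
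\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
By the compensation formula for $\Xi$, the expected number of missed points is
\[
\EE_z\int_0^T\frac1N\sum_j\big(\lambda^j(Z_{t-})-M_t(Z)\big)_+\dd t .
\]
The bound follows from $M_t\ge1/(4\epsilon)$ and Lemma~\ref{lem:couple}. The last claim holds because $(\lambda-a)_+\le\lambda^p/a^{p-1}$ for $\lambda\ge0$ and $a>0$.
\end{proof}

\section{Proof of Proposition \ref{prop:inf}}\label{app:inf}

Construct $Z$ on $[0,\infty)$ from $\Xi$. On each block apply Lemma~\ref{lem:couple}, conditionally on the past, starting from the value of $Z$ at the beginning of the block. If no block has a missed point and none of the exceptional events occurs, then by induction over the blocks the sampler driven by $\Xi$ equals $Z$ on $[0,\infty)$.

Let $q=e^{-n/6}$. The blocks have budgets $n,n,2n,4n,\ldots$, so the probability that some exceptional event occurs is at most $\min(1,q+q+q^2+q^4+\cdots)\le3q$. Put
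\[
S_T=\sup_{i\in\{1,2,\ldots\}}\frac1{iT}\int_0^{iT}F_\epsilon(Z_t)\,\dd t .
\]
The length of each block is at least half of its right endpoint. So if $S_T\le1/2$, the average of $F_\epsilon$ over each block is at most one. By \eqref{eq:sum} and Lemma~\ref{lem:clock}(ii), no point is then missed. Hence
\[
\Delta^\infty_{T,\epsilon}(z)\le{\Pr}_z(S_T>1/2)+3q .
\]
Apply \eqref{eq:hopf} to the shift by $T$ on the stationary path space. This gives $\Pr_\mu(S_T>1/2)\le2\mu(F_\epsilon)$, which is the first claim. On the event \eqref{eq:lln} we have $S_T\to\mu(F_\epsilon)$ as $T\to\infty$, which gives the second. \qed

\section{Proof of Theorem \ref{thm:zz}}\label{app:zz}

We translate so that $\hat x=0$. The gradient $\nabla U$ is $L$-Lipschitz, so \eqref{eq:zzass} forces $\kappa\ge1$. Also $U(x+y)\le U(x)+L/2$ on the half of the unit ball where $y\cdot\nabla U(x)\le0$. As $e^{-U}$ is integrable, it follows that $U(x)\to\infty$ as $\|x\|\to\infty$. So $U$ has a minimiser, and by \eqref{eq:zzass} its norm is at most $R$. We normalise so that $\min U=0$. The usual inequalities for a function with Lipschitz gradient give
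\begin{equation}\label{eq:U}
\frac{m^2(\|x\|-R)_+^2}{2L}\le\frac{\|\nabla U(x)\|^2}{2L}\le U(x)\le\frac L2(\|x\|+R)^2 .
\end{equation}

\subsection{A Lyapunov function}

Let $b_i=\partial_iU$ and $a_i=N^{-1}\sum_j|G_{j,i}|$, so that $|b_i|\le a_i\le L(\|x\|+R)$. The S-PDMP flips $v_i$ at rate $(a_i+v_ib_i)/2$. Define
\[
V(x,v)=e^{U(x)/2}\prod_{i=1}^d\{1+v_ig_i(x)\},\qquad g_i=\frac{b_i}{2(a_i+\sqrt L)} .
\]
This adapts the Lyapunov function of \citet[Lemma 11]{brz} to the unbounded excess rates that subsampling creates. Since $|g_i|\le1/2$,
\begin{equation}\label{eq:V}
2^{-d}e^{U/2}\le V\le(3/2)^de^{U/2}.
\end{equation}
The function $V$ is locally Lipschitz in $x$. Let $\cL V$ be the sum of its derivative along the flow and its expected rate of change through flips. Inequalities involving derivatives are understood to hold at almost every point of each flow line.

\begin{lemma}\label{lem:drift}
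With $\alpha=L/(44\kappa^2)$, we have $\cL V\le-\alpha(\|x\|-R_1)V$.
\end{lemma}

\begin{proof}
Put $\beta_i=v_ib_i$ and $D_i=2a_i+2\sqrt L+\beta_i>0$. Flipping $v_i$ multiplies $V$ by $1-2\beta_i/D_i$. Writing a dot for the derivative along the flow,
\[
\frac{\cL V}V=\sum_i\Big\{\frac{\beta_i}2-\frac{(a_i+\beta_i)\beta_i}{D_i}\Big\}+\sum_i\frac{v_i\dot g_i}{1+v_ig_i}.
\]
We have $3\beta_i\le D_i\le3a_i+2\sqrt L$. So the term in braces satisfies
\[
\frac{\beta_i}2-\frac{(a_i+\beta_i)\beta_i}{D_i}=\frac{\sqrt L\,\beta_i}{D_i}-\frac{\beta_i^2}{2D_i}\le\frac{\sqrt L}3-\frac{b_i^2}{6a_i+4\sqrt L}.
\]
As $\|v\|=\sqrt d$, we have $\sum_i|\dot G_{j,i}|\le\sqrt d\,\|\dot G_j\|\le Ld$. Hence $\sum_i|\dot a_i|$ and $\sum_i|\dot b_i|$ are both at most $Ld$. Also $|\dot g_i|\le(|\dot a_i|+|\dot b_i|)/(2\sqrt L)$ and $1+v_ig_i\ge1/2$. The second sum is therefore at most $2d\sqrt L$. Using $\sqrt L\le LR$, we obtain
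\[
\frac{\cL V}V\le\frac73d\sqrt L-\frac{\|\nabla U(x)\|^2}{L(6\|x\|+10R)} .
\]
If $\|x\|\ge2R$, the last fraction is at least $(m\|x\|/2)^2/(11L\|x\|)=\alpha\|x\|$. For every $x$ it is thus at least $\alpha(\|x\|-2R)$. Finally, $7d\sqrt L/3\le\alpha(R_1-2R)$.
\end{proof}

\subsection{Time spent in the tails}

\begin{lemma}\label{lem:occ}
For $\tau\ge1$ and $z=(x,v)$,
\[
\EE_z\exp\Big(\frac{\alpha\tau R_2}4\int_0^T\one\{\|X_t\|\ge\tau R_2\}\,\dd t\Big)\le2e^{U(x)/2}\exp\big(\alpha R_1Te^{-3\tau^2}\big).
\]
\end{lemma}

\begin{proof}
Let $K=2^{-d}\exp(4\tau^2LR_1^2)$. Since $LR_1^2\ge103^2d^2$, we have $3^d\le\exp(7LR_1^2/16)$. We draw three conclusions from \eqref{eq:U} and \eqref{eq:V}.
\begin{itemize}
\item If $\|x\|\ge\tau R_2$, then $U/2\ge m^2\tau^2R_2^2/(16L)=4\tau^2LR_1^2$. So $V\ge K$.
\item If $\|x\|\le R_1$, then $U/2\le9LR_1^2/16$. So $V/K\le\exp\{(1-4\tau^2)LR_1^2\}\le e^{-3\tau^2}$.
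\item Everywhere, $V/K\le e^{U/2}$.
\end{itemize}
We now apply Lemma~\ref{lem:drift} in three regions. For $\|x\|\le R_1$ it gives $\cL V\le\alpha R_1e^{-3\tau^2}K$. For $R_1<\|x\|<\tau R_2$ it gives $\cL V\le0$. For $\|x\|\ge\tau R_2$ we have $\|x\|-R_1\ge\tau R_2/2$ and $V\ge(V+K)/2$, so it gives $\cL V\le-\alpha\tau R_2(V+K)/4$. Altogether $\cL(V+K)\le f\,(V+K)$, where
\[
f(z)=\alpha R_1e^{-3\tau^2}-\frac{\alpha\tau R_2}4\one\{\|x\|\ge\tau R_2\}.
\]
On $[0,T]$ the process stays in a fixed bounded set. There the rates are bounded, and $V$ is bounded and Lipschitz along the flow. Hence $V(Z_t)-\int_0^t\cL V(Z_s)\dd s$ is a martingale \citep[Theorem 26.14]{davis}. By the product rule, $\{V(Z_t)+K\}\exp\{-\int_0^tf(Z_s)\dd s\}$ is a supermartingale. Since $V\ge0$,
\[
\EE_z\exp\Big(-\int_0^Tf(Z_s)\,\dd s\Big)\le1+\frac{V(z)}K\le2e^{U(x)/2}. \qedhere
\]
\end{proof}

\subsection{Summing over the shells}

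Let $\eta=12\epsilon\sqrt d\,LR_2$, so that $\eta\le1/B\le1$, and let $\tau_k=2^{k-1}r/R_2$. On $A_k$ we have $\|x\|<2\tau_kR_2$, and everywhere $\lambda^j\le\sqrt d\,L(\|x\|+R)$. Hence
\[
4\epsilon\Lambda_k\le\eta\max(\tau_k,1).
\]
Shells with $\tau_k\le1$ therefore do not contribute to the event in \eqref{eq:master}.

Fix $k$ with $\tau=\tau_k>1$. Then $k\ge1$ and $A_k\subset\{\|x\|\ge\tau R_2\}$. Moreover
\[
\psi(4\epsilon\Lambda_k)\le3\eta\tau\log^2(e\tau),\qquad\frac1{w_k}\le(k+2)^2=(\sqrt B+\log_2\tau)^2\le B\log^2(e\tau).
\]
So $\psi(4\epsilon\Lambda_k)\ell_k(T)>w_kT$ implies $\alpha\tau R_2\ell_k(T)/4>2Y$, where
\[
Y=\frac{\alpha R_2T}{24\eta B\log^4(e\tau)}=\frac n{12672\,B\kappa^2\sqrt d\,\log^4(e\tau)} .
\]
Using $\eta B\le1$, $R_2\ge8R_1$ and $\log(e\tau)\le\tau$, we find $Y\ge\alpha R_1T/(3\tau^4)\ge\alpha R_1Te^{-3\tau^2}$. By Lemma~\ref{lem:occ} and Markov's inequality, this shell contributes a probability of at most $2e^{U(x)/2}e^{-Y}$.

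A shell with $k\ge1$ can be visited only if $\tau_kR_2\le\|x\|+\sqrt d\,T$. We have $\|x\|/R_2\le n$ by assumption, and $\sqrt d\,T/R_2=n\eta/(12LR_2^2)\le n$. So only shells with $1<\tau_k\le2n$ matter, and there are at most $\log_2(4n)$ of them. Summing their contributions in \eqref{eq:master} proves the theorem. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Here $\lambda^j(x,v)=(vG_j(x))_+$, and $\mu$ is the product of $\pi$ and the uniform distribution on $\{-1,1\}$.

\paragraph{Part (a).}
Let $N=8n$ and $G_j(x)=\theta_jx$, with $\theta_j\in\{1,3\}$. Under hypothesis $0$, the set $\{j:\theta_j=3\}$ is uniformly distributed among sets of size $2n$. Under hypothesis $1$ it is uniform among sets of size $6n$. The targets are Gaussian, with precisions $3/2$ and $5/2$, and satisfy the stated conditions.

The assumption $T\ge8/\epsilon$ says that $T\ge\sqrt{8n}$. Let $\mathcal A$ be the event that there is no flip before time $\sqrt{8n}$. For the S-PDMP started at $(0,1)$, its probability is $e^{-6n}$ under hypothesis $0$ and $e^{-10n}$ under hypothesis $1$.

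We may let an evaluation of factor $j$ reveal $\theta_j$, as this only helps the sampler. Condition on the sampler's internal randomness. Under hypothesis $1$, fewer than $n$ factors have been revealed before any evaluation. So each value of a newly revealed $\theta_j$ has conditional probability at least $(2n-n)/(8n)=1/8$. Every possible sequence of answers thus has probability at least $8^{-n}$ under hypothesis $1$, and at most $1$ under hypothesis $0$. The probabilities $p_0$ and $p_1$ that the output lies in $\mathcal A$ therefore satisfy $p_0\le8^np_1$.

Let $\delta$ be the largest error over these targets. Then $e^{-6n}-\delta\le8^n(e^{-10n}+\delta)$, so
\[
\delta\ge e^{-6n}\,\frac{1-(8e^{-4})^n}{1+8^n}\ge0.85\,e^{-6n}9^{-n}\ge e^{-9n}.
\]

\paragraph{A hidden factor.}
Parts (b) and (c) use targets numbered $0,1,\ldots,N$, where target $l\ge1$ differs from target $0$ only in $G_l$. Let $\Delta_l(z)$ be the error on target $l$. Let $q_l(z)$ be the probability that the sampler evaluates factor $l$ when run on target $0$, so that $\sum_lq_l(z)\le n$. The runs on targets $0$ and $l$ can be coupled to agree unless factor $l$ is evaluated. Suppose that some event has probability $P(z)$ under the S-PDMP for target $0$, and probability $P'(z)$ for each target $l\ge1$. The triangle inequality gives
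\begin{equation}\label{eq:hidden}
\Delta_0(z)+\frac1N\sum_{l=1}^N\Delta_l(z)\ge|P(z)-P'(z)|-\frac nN .
\end{equation}
Fix a smooth, odd, non-decreasing function $\sigma$ with $\sigma(x)=1$ for $x\ge1$.

\paragraph{Part (b).}
For large $n$ we can choose an integer $k\ge3$ and $\theta\in[1,2)$ such that $x_0=2^{k-1}$ satisfies
\[
e^{\theta x_0}=n^p(\log\log n)^2 .
\]
Then $k=O(\log\log n)$. Let $\chi:\RR\to[0,1]$ be smooth, zero outside $(x_0,x_0+4)$, and equal to one on $[x_0+1,x_0+3]$. Take $N=25n$. Target $0$ has $G_j=\theta\sigma$ for all $j$, and target $l$ has $G_l=\theta\sigma+N\chi$.

If we set $U(0)=0$, each of these targets has $\big|U(x)-\theta|x|\big|\le4$. So $\pi(x)$ is within absolute constant factors of $e^{-\theta|x|}$. Also $\Lambda\le2$ outside $A_k$, and $\Lambda_k\le N+2$. Therefore
\[
\mu(W\Lambda^p)\le2^p\mu(W)+(k+2)^2(N+2)^p\mu(A_k)\le C .
\]

Start from $(x,1)$ with $x\in[x_0+1,x_0+2]$. The event $\{X_1=x+1\}$ has probabilities $P=e^{-\theta}$ and $P'=e^{-\theta-1}$, which differ by more than $0.08$. So the right side of \eqref{eq:hidden} is at least $0.04$. Integrating over $x$, we find a target $l\ge0$ with $\int_{x_0+1}^{x_0+2}\Delta_l((x,1))\,\dd x\ge0.02$. On this interval its stationary density is at least a constant times $e^{-\theta x_0}$. As $\epsilon=1/n$, this proves (b).

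\paragraph{Part (c).}
Let $\beta=256/\epsilon$, $N=\lceil\max(\beta^p,4\beta T)\rceil$ and $a=\beta T/N\le1/4$. Target $0$ has $G_j=\sigma$ for all $j$, and target $l$ has $G_l=-\beta\sigma$. Every target satisfies $N^{-1}\sum_j(\lambda^j)^p\le1+\beta^p/N\le2$.

The targets $l\ge1$ all have $U'=\theta\sigma$, with $\theta=1-(\beta+1)/N\in[1/2,1]$. Let $\mu'$ be their common stationary distribution. With $U(0)=0$ we have $0\le U(x)\le|x|$, so $\pi(|x|\ge1)\ge1/(1+e)$ and $\mu'(vx\le-1)\ge1/8$.

Let $Y$ count the flips during $[0,T]$ from states with $vx\le-1$. For target $0$ we have $Y=0$ almost surely, from any starting point. For a target $l\ge1$ these flips occur at rate $(\beta/N)\one\{vx\le-1\}$. Starting from $\mu'$ we then have $\EE[Y]\ge a/8$. Also $Y$ is dominated by a Poisson variable with mean $a$, so $\EE[Y^2]\le2a$. By the Cauchy--Schwarz inequality, $\Pr(Y\ge1)\ge a/128$.

Apply \eqref{eq:hidden} to the event $\{Y\ge1\}$ and integrate against $\mu'$. Since $n/N=a/256$, some target has $\sup_z\Delta(z)\ge a/512$. Finally $a\ge\frac12\min(T\beta^{1-p},1/4)$, which proves (c). \qed

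\end{document}
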